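# Online Collaborative Filtering with Nearly Optimal Dynamic Regret: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the collaborative filtering model of Awerbuch and Hayes, $n$ players take turns choosing among $m$ options whose costs change in each of $T$ rounds, and some players lie about what they paid. Awerbuch and Hayes gave an algorithm under which any set $S$ of honest players with identical costs has expected dynamic regret $O(m^2\log^2 n+mT/|S|)$ per player.

We give a short proof of this theorem. It replaces the potential-function analysis by one deterministic counting lemma, applied twice. For the same algorithm, it yields the stronger bound $O(m^2\log n+m\log^2 n+mT/|S|)$.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

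**Keywords:** Dynamic regret, Collaborative filtering, Trust, Double counting

## 1. INTRODUCTION

Suppose that many people face the same choice every day, and that the right answer keeps changing. A group whose members trusted each other could let a few of them find the day's answer and have the rest copy it. Awerbuch and Hayes [1] showed that an honest group can do almost as well without knowing who belongs to it. In their algorithm, a player follows a recommendation if enough of her advisors make it, and guesses otherwise. She drops any advisor whose report contradicts her own experience.

The algorithm is harder to analyze than to state, because a player can make a mistake with no chance of catching anyone. Her advisors may have been misled by *their* advisors, and may have reported this truthfully. The analysis in [1] tracks both levels of trust in a single potential function.

We treat the two levels separately. Say that a player *purges* when she drops more than a fixed fraction, of order $1/m$, of her advisors at once. Whenever a player makes a mistake, either she had a fair chance of purging, or many of her advisors purged, or many of them guessed and unusually few hit the best option. One counting lemma limits the first two kinds of round, and Chernoff's bound limits the third.

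## 2. PROBLEM DEFINITION

The model is that of [1]. There are $n\ge2$ players, $m$ options and $T$ rounds. Within a round, the players act in the order $1,\dots,n$. In round $t$, Player $i$ sees everything published so far and chooses an option $\pi(i,t)$. She then publishes this choice and its cost $\gamma(i,\pi(i,t),t)\in\{0,1\}$. We call the published cost her *report*.

**Definition 2.1.** *A nonempty set $S$ of players is* consistent *if $\gamma(i,k,t)=\gamma(j,k,t)$ for all $i,j\in S$, all options $k$ and all rounds $t$. Its dynamic regret per player is*

$$\rho(S)=\frac1{|S|}\sum_{i\in S}R_i,\qquad\text{where}\quad R_i=\sum_{t=1}^T\Big(\gamma(i,\pi(i,t),t)-\min_k\gamma(i,k,t)\Big).$$

The set $S$ is fixed and unknown to the algorithm. Its costs for a round are set before that round begins, and may depend on all earlier rounds. An adversary chooses each report of a player outside $S$, knowing everything that has happened up to that moment.

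**Remark:** As in [1], coins are publicly verifiable and are tossed when they are needed. Thus every player's *choice* is the one that the algorithm prescribes from the public record, although her *report* may be arbitrary. The original proof relies on this too, in case (3) of its Lemma 5.1.

The algorithm has a parameter $0<\alpha\le1/4$, which is $1/4$ in [1]. Write $H=\sum_{\ell=1}^{n-1}1/\ell=O(\log n)$.

**Theorem 2.1.** *Under the algorithm of Awerbuch and Hayes (Figure 1), every consistent set $S$ satisfies*

$$\mathbb E\,\rho(S)\le\frac{m^2H+12mH^2}{\alpha}+\frac{(48m+1)T}{|S|}.$$

**Remark:** For constant $\alpha$, this is $O(m^2\log n+m\log^2n+mT/|S|)$. In particular, it implies the bound $O(m^2\log^2n+mT/|S|)$ of [1, Theorem 2.1].

## 3. COMPARISON WITH EXISTING WORK

Awerbuch and Kleinberg [2] and Christiano [4] also study online learning with dishonest users. They compare each honest group with a fixed option or expert, whereas the benchmark here may change every round. The only earlier proof we know of the dynamic bound is the one in [1].

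**The original proof.** That proof assigns each player a potential, the sum of $\ln(2+W(j))$ over her advisors $j$, where $W(j)$ is the number of advisors of $j$. It gives every player a random option, used or not, and defines "lucky" rounds in terms of these. A case analysis shows that the potential contracts in expectation on lucky rounds in which regret is possible. The contraction is iterated along a random sequence of rounds to obtain a tail bound. Two Chernoff bounds handle the unlucky rounds, and the expected regret is then deduced from the combined tail bound.

**What we reuse.** Three observations come from [1]:

- A player who follows advice and reports cost 1 loses many advisors.
- A guess exposes a false report with probability $1/m$.
- Chernoff's bound for the advisors' guesses gives a geometric series when summed over $S$.

We also use two standard devices. One is harmonic charging, familiar from greedy set cover [5]. The other is drawing adaptively requested samples in advance, familiar from bandit analysis [6].

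**What is different.** We examine a single best option in each round, so one guess exposes all the false reports that matter. Progress then comes in whole purges, which can be counted on every execution. This removes the potential, its contraction, the unused random options and the passage through tail bounds. It also improves the bound, because the extra factors $m$ and $\log n$ now fall on different kinds of round. The only result we quote is Chernoff's bound for a binomial variable.

## 4. ALGORITHM

Figure 1 restates the algorithm of [1], which descends from the halving algorithm [3, 7]. Put $\theta=\alpha/m$. A player *recommends* an option in a round if she chooses it and reports 0.

> Initially, the *advisors* of Player $i$ are Players $1,\dots,i-1$. On her turn, if she has $W$ advisors:
>
> 1. **If** some option has been recommended in this round by more than $\theta W$ of her advisors, **follow**: choose an option that they recommended most often, breaking ties by a fixed rule.
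> 2. **Else guess**: choose an option uniformly at random.
> 3. Report the cost. Permanently **drop** every advisor who chose the same option in this round and reported a different cost.

**Figure 1: The algorithm of Awerbuch and Hayes, for Player $i$.**

The threshold $\alpha W/m$ is the one analyzed in [1], although the pseudocode there omits the factor $1/m$. The prose of [1] mentions half this threshold, which our range of $\alpha$ also covers.

## 5. ANALYSIS OF THE ALGORITHM

A player's advisors *in round $t$* are those she has when the round starts. We begin with the counting lemma, which holds on every execution and for every player, honest or not.

**Lemma 5.1.** *Fix a player and $\varepsilon>0$. In each round, mark some of her advisors, so that nobody is marked in more than $c$ rounds. Then there are at most $cH/\varepsilon$ rounds in which more than an $\varepsilon$ fraction of her advisors are marked.*

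*Proof.* List her initial advisors in reverse order of being dropped, starting with those never dropped. Whenever she has $W$ advisors, they are the first $W$ on the list. Give weight $1/\ell$ to each mark on the $\ell$th player listed, so that the total weight is at most $cH$. In a round with $W$ advisors, each mark weighs at least $1/W$, so more than $\varepsilon W$ marks weigh more than $\varepsilon$. □

**Definition 5.1.** *A player* purges *in a round if she drops more than a $\theta$ fraction of her advisors in that round.*

A player who follows and reports 1 drops all the advisors who recommended her choice. Hence

$$\text{every player who follows either recommends her choice or purges.}\tag{1}$$

**Corollary 5.2.** *No player purges more than $K:=H/\theta$ times.*

*Proof.* Mark each advisor in the round he is dropped, and apply Lemma 5.1 with $c=1$ and $\varepsilon=\theta$. □

**Notation 5.1.** *Fix $i\in S$. In round $t$, let $W_t$ be her number of advisors, and let $g_t$ be her lowest-numbered option of minimum cost. Let $p_t$ be the probability that she purges in round $t$, conditioned on her costs for that round and on everything before her turn. She makes a* mistake *if she pays 1 while $g_t$ costs 0, so $R_i$ is her number of mistakes.*

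**Lemma 5.3.** *If Player $i$ makes a mistake in round $t$, then at least one of the following holds:*

*(A) $p_t\ge1/m$.*

*(B) More than $W_t/12$ of her advisors purge.*

*(C) At least $2W_t/3$ of her advisors guess, but at most $W_t/(2m)$ of her advisors choose $g_t$.*

*Proof.* Suppose (A) and (B) fail. Had she followed, her mistake would have been certain, and (1) would give $p_t=1$. So she guessed, and each option was recommended by at most $\theta W_t$ of her advisors.

By (1), the number of her advisors who followed is at most $m\theta W_t+W_t/12\le W_t/3$. The others guessed.

Among her advisors who chose $g_t$, at most $\theta W_t$ reported 0. At most $\theta W_t$ reported 1, since otherwise guessing $g_t$ would make her purge, giving (A). So at most $2\theta W_t\le W_t/(2m)$ chose $g_t$, and (C) holds. □

**Lemma 5.4.** *If $r$ members of $S$ precede Player $i$, then*

$$\mathbb E\,R_i\le mK+12KH+Te^{-r/(48m)}.$$

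*Proof.* By Lemma 5.3, it suffices to count the rounds of each kind.

(A) There are at most $m\sum_tp_t$ such rounds. Since $\mathbb E\sum_tp_t$ is her expected number of purges, Corollary 5.2 bounds the expected number of these rounds by $mK$.

(B) Mark each of her advisors whenever he purges. By Corollary 5.2, Lemma 5.1 applies with $c=K$ and $\varepsilon=1/12$. So there are at most $12KH$ such rounds.

(C) Condition on the earlier rounds and on her costs for round $t$. This fixes $g_t$ and her advisors. Members of $S$ never drop each other, so $W_t\ge r$.

Generate her advisors' guesses from a hidden sequence of independent uniform options, with each advisor who guesses taking the next unused term. This does not change the process, because the decision to guess precedes the guess. Let $X$ count the occurrences of $g_t$ among the first $\lceil2W_t/3\rceil$ terms. Then $X$ is binomial with mean $\mu\ge2W_t/(3m)$. If (C) holds, all these terms are used, so $X\le W_t/(2m)\le3\mu/4$.

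Chernoff's bound [8, Theorem 4.5] states that $\Pr(X\le(1-\eta)\mu)\le e^{-\eta^2\mu/2}$ for $0<\eta<1$. Taking $\eta=1/4$, we find that (C) has probability at most $e^{-\mu/32}\le e^{-r/(48m)}$ in each of the $T$ rounds. □

*Proof of Theorem 2.1.* As $i$ ranges over $S$, the number $r$ takes each of the values $0,\dots,|S|-1$ once. Average Lemma 5.4 over $S$, using $K=mH/\alpha$ and $\sum_{r\ge0}e^{-r/(48m)}\le1+48m$. □

**Remark:** The same three cases also give a high-probability bound, as in [1, Corollary 5.5]. For indicators $I_t$ with conditional probabilities $q_t$ given the past, successive conditioning shows that, for every real $\lambda$,

$$\mathbb E\exp\Big(\lambda\sum_tI_t-(e^\lambda-1)\sum_tq_t\Big)\le1.$$

Let $0<\delta<1$ and $x=\ln(2|S|/\delta)$. Apply Markov's inequality with $\lambda=-1$ to the purges of Player $i$, and with $\lambda=1$ to the events (C). Except with probability $2e^{-x}$, at most $2m(K+x)$ rounds satisfy (A) and at most $2Te^{-r/(48m)}+x$ satisfy (C). The count for (B) is deterministic. So, with probability at least $1-\delta$, $\rho(S)$ is at most twice the bound of Theorem 2.1 plus $(2m+1)x$.
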